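# Explicit feedback stabilisation of 2D and 3D parabolic equations via oblique projections onto small disjoint actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit feedback of Kunisch and Rodrigues uses the oblique projection onto the span of $M$ indicator functions, along the orthogonal complement of the first $M$ Laplacian eigenfunctions. In dimension $d$ it is stabilising for large $M$ if the norm of this projection is $o(M^{1/d})$. We achieve this bound in every bounded Lipschitz domain of dimension two or three, with pairwise disjoint actuators of equal volume covering a prescribed fraction of the domain. Each actuator is a finite union of boxes. Its diameter is minimal up to a power of $\log M$ when $d=2$, and at most a negative power of $M$ when $d=3$.

In a box of any dimension, with product eigenfunctions and unrestricted diameters, the norm can be made polylogarithmic. In contrast, for a suitable Dirichlet eigenbasis of a cube of dimension $d\ge9$, the bound $o(M^{1/d})$ fails along a subsequence for all disjoint actuators.

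## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain, and consider

$$\partial_ty-\nu\Delta y+\mathcal R(t)y=\sum_{j=1}^Mu_j(t)1_{\omega_j},\qquad \mathcal R(t)y=ay+\nabla\cdot(by),\tag{1.1}$$

with homogeneous Dirichlet or Neumann boundary conditions. Here $\nu>0$, the coefficients $a,b$ are bounded functions of $(x,t)$, and $b=0$ in the Neumann case. Fix an orthonormal basis of eigenfunctions of $-\Delta$, with eigenvalues $\alpha_1\le\alpha_2\le\cdots$. Let $E_M$ be the span of the first $M$ of them, and let $U_M$ be the span of the actuators $1_{\omega_j}$.

When $L^2(\Omega)=U_M\oplus E_M^\perp$, Kunisch and Rodrigues [KR] take the control to be

$$\mathcal Ky=P_{U_M}^{E_M^\perp}\bigl(-\nu\Delta y+\mathcal R(t)y-\lambda y\bigr),\qquad\lambda>0,\tag{1.2}$$

where $P_{U_M}^{E_M^\perp}$ projects onto $U_M$ along $E_M^\perp$. They prove that the closed loop is exponentially stable in $L^2(\Omega)$ if

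$$\alpha_{M+1}>C_*\bigl(6+4\|P_{U_M}^{E_M^\perp}\|^2\bigr),\tag{1.3}$$

where $C_*$ depends only on $\Omega$, $\nu$ and the bounds for $a,b$. By Weyl's law, (1.3) holds for large $M$, whatever the coefficients, as soon as

$$\|P_{U_M}^{E_M^\perp}\|=o(M^{1/d}).\tag{1.4}$$

For $d=1$, Rodrigues and Sturm [RS] found $M$ disjoint intervals of equal length, covering a fixed fraction of $\Omega$, for which the norm is bounded. Products of these intervals work in boxes, once $E_M$ is replaced by the span of a Cartesian set of eigenfunctions. For nonrectangular domains, Rodrigues [R, Sect. 2.2] asks whether indicator actuators of small prescribed total volume can satisfy the stability condition. Later works, such as [KRW], change the feedback and use auxiliary functions in place of eigenfunctions.

The difficulty is that there are exactly as many actuators as modes. Selecting $M$ cells of a grid by the submatrix bound of [HP] gives only a norm $O(M)$. Moreover, the one-dimensional result rests on the discrete orthogonality of sines and cosines, whereas a ball of frequencies in dimension $d\ge2$ does not even have a Riesz basis of exponentials [OC, W]. See [H] for the resulting obstruction to sampling on spheres.

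We answer the question in the physical dimensions, keeping the disjointness and the equal volumes of [RS].

**Main Result.** *Let $d\in\{2,3\}$ and $r\in(0,1)$. For all large $M$ there are pairwise disjoint sets $\omega_1,\dots,\omega_M\subset\Omega$ of volume $r|\Omega|/M$, each a finite union of boxes, such that $L^2(\Omega)=U_M\oplus E_M^\perp$ and (1.4) holds. Their diameters are at most $M^{-1/2}(\log M)^{C}$ if $d=2$, and at most $M^{-c}$ if $d=3$, with absolute constants $C,c>0$.*

Each actuator gives one linear equation for an unknown $f\in E_M$, and we need this square system to be well conditioned. Up to small errors, most of $E_M$ is spanned by functions of small support. The other modes are spread out, and identifying them takes a long computation. We use a few of the localised coefficients of $f$ as the memory of that computation. Instead of measuring such a coefficient, we measure the amount by which it violates one step of the computation. The number of equations is unchanged, every equation is local, and the loss is only linear in the depth of the computation.

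Writing a computation as a sparse linear system goes back to Feynman's clock construction; see [HHL]. Our planar computation combines nested dissection [G] with systolic arrays [KL]. Removing nearly full and nearly empty modes block by block is an idea found in [FW]. The passage from densities to sets is the usual chattering argument.

Sect. 2 states the results. Sect. 3 collects properties of the projection and of $E_M$, and Sect. 4 converts computations into actuators. Planar domains are treated in Sect. 5, and higher dimensions and boxes in Sect. 6. Sect. 7 proves a lower bound, and Sect. 8 lists what remains open.

*Notation.* We write $(\cdot,\cdot)$ for the scalar product of $L^2=L^2(\Omega)$. The symbol $|\cdot|$ denotes the $L^2$ norm, the Euclidean norm or the volume, and $\|\cdot\|$ the operator norm. The orthogonal projection onto $Y$ is $P_Y$. We put

$$E=E_M,\qquad P=P_E,\qquad\mu=\alpha_M^{1/2},\qquad\ell=\log M,\qquad\delta=M^{-20}.$$

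Weyl's law reads $M=(1+o(1))(2\pi)^{-d}|B_1||\Omega|\mu^d$, with $B_1$ the unit ball. Multiplicative constants $C,c$ may depend on $\Omega$ and $r$, and exponents only on $d$. Throughout, $M$ is large. A quantity is *negligible* if it is $O(M^{-k})$ for every $k$.

## 2. Main results

Fix $r\in(0,1)$ and $d\ge2$. A *placement* is a family of $M$ pairwise disjoint sets $\omega_j\subset\Omega$, each a finite union of open boxes, such that $|\omega_j|=r|\Omega|/M$ and $L^2=U_M\oplus E_M^\perp$. The first three theorems hold for both boundary conditions and all $M\ge M_0(\Omega,r)$. The first two hold for any choice of eigenbasis.

**Main Theorem 2.1.** *Let $d=2$ and $M^{-1/2}(\log M)^{10}\le\rho\le1$. There is a placement with $\operatorname{diam}\omega_j\le\rho$ and*

$$\|P_{U_M}^{E_M^\perp}\|^2\le(\log M)^p\,\frac{M^{1/2}}{\rho},$$

*where $p\ge10$ is an absolute constant.*

**Main Theorem 2.2.** *For each $d\ge2$ there are $p,\theta>0$, depending only on $d$, with the following property. If $M^{-\theta}\le\rho\le1$, there is a placement with $\operatorname{diam}\omega_j\le\rho$ and*

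$$\|P_{U_M}^{E_M^\perp}\|\le\Bigl(\frac{\log M}{\rho}\Bigr)^pM^{\frac{d-1}{3d}}.$$

**Main Theorem 2.3.** *Let $\Omega$ be a box, and let the eigenbasis consist of the products of sines, or of cosines, ordered by eigenvalue. There is a placement with $\|P_{U_M}^{E_M^\perp}\|\le(\log M)^p$, where $p$ depends only on $d$.*

The choice of eigenbasis matters in the last statement. We read the norm as $+\infty$ when the splitting fails.

**Main Theorem 2.4.** *Let $\Omega=(0,\pi)^d$ with $d\ge5$. There is an orthonormal Dirichlet eigenbasis such that, for infinitely many $M$, any $M$ pairwise disjoint measurable sets satisfy*

$$\|P_{U_M}^{E_M^\perp}\|\ge c\,M^{\frac{d-4}{4d}}(\log M)^{-1/2}.$$

*In particular, (1.4) fails along these $M$ if $d\ge9$.*

To obtain the Main Result, take $\rho=M^{-1/2}(\log M)^{p+1}$ in Main Theorem 2.1. For $d=3$, take $\rho=M^{-c}$ with $c=\min\{\theta,1/(10p)\}$ in Main Theorem 2.2, and note that $\frac29+\frac1{10}<\frac13$. The criterion (1.3) then gives the following.

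**Corollary 2.5.** *Let $d\in\{2,3\}$ and use the placements of the Main Result, which do not depend on $\nu,a,b,\lambda$. For all $M$ above a threshold depending on $\Omega,r,\nu$ and the bounds for $a,b$, the feedback (1.2) stabilises (1.1) exponentially.*

A planar set of area $r|\Omega|/M$ has diameter at least $cM^{-1/2}$. Thus the planar actuators are as small as possible, up to the logarithmic factor.

## 3. Basic properties of the projection and of the eigenspace

Put $\bar1_\omega=|\omega|^{-1/2}1_\omega$. By [RS, Sect. 3], for disjoint sets of positive volume we have $\|P_{U_M}^{E_M^\perp}\|\le K$ if and only if

$$|f|^2\le K^2\sum_{j=1}^M(f,\bar1_{\omega_j})^2\qquad\text{for all }f\in E.\tag{3.1}$$

For a finite family $F=(F_i)$ of bounded functions, write $Ff=((f,F_i))_i$, and define its *size* by

$$[F]=\max\Bigl\{M^{1/2}\max_i|F_i|_{L^1},\ M^{-1/2}\operatorname*{ess\,sup}_x\sum_i|F_i(x)|\Bigr\}.$$

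For a matrix $T$, let $[T]$ be the largest of its absolute row and column sums. By the Cauchy–Schwarz and triangle inequalities,

$$|Ff|\le[F]\,|f|,\qquad[TF]\le[T][F],\qquad\bigl[((F_i,F'_j))_{i,j}\bigr]\le[F][F'].\tag{3.2}$$

A dyadic cube $Q\subset\Omega$ of side $t$ is *interior* if $\operatorname{dist}(Q,\partial\Omega)\ge t$. Since $\Omega$ is Lipschitz, any cube of side $t$ contains $O((t/t')^{d-1})$ dyadic cubes of side $t'$ within distance $Ct'$ of $\partial\Omega$.

Given $\rho$, we fix a dyadic number $\tau\asymp\rho$ with $\rho/\tau$ larger than a suitable constant. The interior cubes of side $\tau$ are called *sites*. Every point of $\Omega$ is within $C\tau$ of a site.

Fix a small $c_0>0$ and a dyadic $s\in(c_0/(2\mu),c_0/\mu]$. A *pixel* is a set $q\cap\Omega$ of volume at least $c_0s^d$, where $q$ is a dyadic cube of side $s$. Let $X$ be the span of the indicators of the pixels.

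**Lemma 3.1.** *If $c_0$ is small enough, then $|f-P_Xf|\le|f|/4$ for all $f\in E$.*

*Proof.* Stein's extension $\tilde f$ of $f$ to $\mathbb R^d$ satisfies $|\tilde f|\le C|f|$ and $|\nabla\tilde f|\le C\mu|f|$. By Poincaré's inequality, replacing $\tilde f$ by its mean on each cube $q$ causes an error at most $Cc_0|f|$. Discarding the sets $q\cap\Omega$ that are not pixels causes a further error at most $c_0^{1/2}|\tilde f|$. ∎

Let $\Pi_m$ be the Fourier projection in $L^2(\mathbb R^d)$ onto the frequencies $|\xi|\le m$, with $\Pi_m=0$ for $m\le0$.

**Lemma 3.2.** *Let $Q$ be an interior cube of side $t$, and put $\mu_\pm=\mu\pm2\ell^2/t$. Then*

$$1_Q\Pi_{\mu_-}1_Q-Ce^{-\ell^2/2}\le1_QP1_Q\le1_Q\Pi_{\mu_+}1_Q+Ce^{-\ell^2/2}.$$

*Proof.* For $m>0$, let $F_m$ be the convolution of $1_{[-m,m]}$ with the Gaussian density of standard deviation $\ell/t$:

$$F_m(x)=\frac2\pi\int_0^\infty\frac{\sin mu}{u}\,e^{-\ell^2u^2/(2t^2)}\cos(ux)\,du.$$

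Waves starting in $Q$ do not reach $\partial\Omega$ before time $t$. So for $u<t$ the operator $1_Q\cos(u\sqrt{-\Delta})1_Q$ is the same for $\Omega$ and for $\mathbb R^d$. The two versions of $1_QF_m(\sqrt{-\Delta})1_Q$ therefore differ by at most $Ce^{-\ell^2/2}$.

Also $0\le F_m\le1$, and $|F_m-1_{[-m,m]}|\le2e^{-\ell^2/2}$ at distance at least $\ell^2/t$ from $\pm m$. Taking $m=\mu+\ell^2/t$ gives the upper bound. Taking $m=\mu-\ell^2/t$ gives the lower bound when $\mu_->0$, and otherwise that bound is trivial. ∎

## 4. From linear networks to actuators

In this section $X_0$ is either $L^2$ or $X$, and $E'\subset X_0$ is a subspace of dimension $M$ such that

$$\operatorname{dist}(P_{X_0}f,E')\le\delta|f|\qquad\text{for all }f\in E.\tag{4.1}$$

We are also given disjoint sets $Z\subset\Omega$ of positive volume, with $1_Z\in X_0$, called *zones*. We first show that signed, overlapping functions can be replaced by disjoint indicators.

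**Proposition 4.1.** *Let $2\le\Lambda\le M$ and $1\le\kappa\le M$. Let $\Phi$ and $G$ be families in $X_0$ with $M$ members in total, each assigned to a zone. Assume that:*

*(a) $\Phi$ is orthonormal, $[\Phi]\le\Lambda$, and each member of $\Phi$ is supported in its zone;*

*(b) at most $r^{-1/2}M|Z|/|\Omega|$ members are assigned to $Z$, and at least half of these belong to $\Phi$;*

*(c) $[G]\le1$, and $\operatorname{dist}(f,\operatorname{span}\Phi)\le\kappa|Gf|$ for all $f\in E'$.*

*Then there is a placement with $\|P_{U_M}^{E_M^\perp}\|\le C\Lambda^{16}\kappa$. Each $\omega_j$ lies in an arbitrarily small neighbourhood of the union of one zone and the supports of the members assigned to it.*

*Proof.* *Step 1: anchors.* Changing signs, assume that the positive part of each $\varphi\in\Phi$ satisfies $|\varphi^+|^2\ge\frac12$. Give each pair of distinct members the weight $|(\varphi^+,\varphi')|+|(\varphi'^+,\varphi)|$. By (3.2), the total weight at each member is at most $2\Lambda^2$.

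Colour $\Phi$ with $m=\lceil8\Lambda^2\rceil$ colours so as to minimise the total weight of the pairs of equal colour. Each member then has weight at most $\frac14$ within its own colour, since otherwise it could be recoloured. In each zone, call the members of a largest colour class *anchors*. The matrix $B_Z=((\varphi^+,\varphi'))$, indexed by the anchors of $Z$, satisfies $\|B_Z^{-1}\|\le4$.

Let $S$ be the span of all anchors. Let $G'$ consist of $G$ and the functions $\varphi/\Lambda$, for $\varphi\in\Phi$ not an anchor. Then $[G']\le2$ and

$$\operatorname{dist}(f,S)\le2\kappa\Lambda|G'f|\qquad(f\in E').\tag{4.2}$$

By (b), the members of $G'$ assigned to a zone can be divided into groups $I_\varphi$ of at most $2m$ members, one for each anchor $\varphi$ of that zone.

*Step 2: nonnegative functions.* For an anchor $\varphi$ of $Z$ and for $g\in I_\varphi$, define pointwise

$$F_\varphi=t_Z\varphi^++\beta M^{-1/2}\frac{1_Z}{|Z|}+\gamma\sum_{g'\in I_\varphi}|g'(\cdot)|,\qquad F_g=F_\varphi+\gamma g.$$

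Here $t_Z\in\{1,2\}$, $\beta=C_1\Lambda^3$ and $0<\gamma\le1$ are to be chosen. This gives a family $F$ of $M$ nonnegative functions in $X_0$. Without the term containing $\beta$, its size would be at most $C\Lambda^3$. By (b), $[F]\le C\beta$, and $|F_j|_{L^1}\ge\beta M^{-1/2}$ for every $j$. The densities

$$\chi_j=\frac{r|\Omega|}{M}\frac{F_j}{|F_j|_{L^1}}$$

therefore satisfy $\sum_j\chi_j\le r^{1/2}+C/C_1$. Fix $C_1$ so that this bound is less than $1$.

*Step 3: conditioning.* In the basis of anchors, the first two terms of the $F_\varphi$ act on $S$ by a block diagonal matrix. Its blocks are $t_ZB_Z+uv^\top$, where

$$u_\varphi=\beta(M|Z|)^{-1/2},\qquad v_\varphi=(\bar1_Z,\varphi).$$

Thus $|u|\le C\beta$ and $|v|\le1$. Choose $t_Z$ with $|t_Z+v^\top B_Z^{-1}u|\ge\frac12$. By the Sherman–Morrison formula, each block has an inverse of norm at most $C\beta$.

The third terms form a family of size at most $4m\gamma$. Taking $\gamma=c/(\beta m)$, we get $|f|\le C\beta|Ff|$ on $S$.

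Since $g=(F_g-F_\varphi)/\gamma$, we also have $|G'f|\le Cm^{1/2}\gamma^{-1}|Ff|$. For $f\in E'$, (4.2) now yields

$$|f|\le C\beta|Ff|+C\beta^2\operatorname{dist}(f,S)\le C\Lambda^{13}\kappa|Ff|.$$

Put $\bar\chi_j=(M/(r|\Omega|))^{1/2}\chi_j$. Then $|Ff|\le C\beta|\bar\chi f|$, so

$$|f|\le C\Lambda^{16}\kappa|\bar\chi f|\qquad(f\in E').\tag{4.3}$$

For every $f\in L^2$ we have $|\bar\chi f|\le|f|$ and $\bar\chi f=\bar\chi P_{X_0}f$. Since $\Lambda^{16}\kappa\delta\to0$, Lemma 3.1 and (4.1) show that (4.3) also holds on $E$, with a larger $C$.

*Step 4: sets.* Keep $M$ fixed and take the cubes $q\subset\Omega$ of a fine grid. In each of them, place disjoint open slabs of volumes $k_j\int_q\chi_j$, for $1\le j\le M$. Let $\omega_j$ be the union of the $j$th slabs, with $k_j$ chosen so that $|\omega_j|=r|\Omega|/M$. As the mesh tends to zero, $k_j\to1$, so the slabs fit. Moreover, $1_{\omega_j}\to\chi_j$ weakly in $L^2$. As $E$ has finite dimension, (3.1) follows for a fine enough grid. ∎

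Now let $E'=W\oplus V$ be an orthogonal splitting. A *network* consists of:

- a finite set of *registers*, each placed in a zone;
- a square matrix $T$ indexed by the registers;
- a family $\Psi\subset X_0\cap W^\perp$ of *inputs*, one for each register, possibly zero;
- a choice of $\dim V$ registers, called *outputs*.

The network is *$K$-stable*, with $K\ge1$, if for all $v\in V$ and all vectors $z$ of register values,

$$|v|+|z|\le K\bigl(|e|+|z_{\rm out}|\bigr),\qquad\text{where }e=z-Tz-\Psi v.\tag{4.4}$$

The entries of $e$ are the *residuals*. The network is *local* if the zones have diameter $O(\tau)$, the matrix $T$ couples only registers at distance $O(\tau)$, and each input is supported within $O(\tau)$ of its register.

**Corollary 4.2.** *Let $\Phi_0$ be an orthonormal basis of $W$, each member of which is supported in a zone. Let a $K$-stable network be given, with $[\Phi_0],[\Psi]\le\Lambda$, $\Lambda\ge2$ and $2K\Lambda(3+[T])\le M$. Suppose that, uniformly in $Z$, the zone $Z$ supports $(1+o(1))M|Z|/|\Omega|$ members of $\Phi_0$ and holds $o(M|Z|)$ registers. Then there is a placement with*

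$$\|P_{U_M}^{E_M^\perp}\|\le C\Lambda^{17}K(1+[T]).$$

*If the network is local, we may also require $\operatorname{diam}\omega_j\le C\tau\le\rho$.*

*Proof.* Identify the registers with distinct members of $\Phi_0$ in their zones. Call this subfamily $\Phi_1$, and put $\Phi=\Phi_0\setminus\Phi_1$. Let $G_0$ consist of the family $\Phi_1-T\Phi_1-\Psi$ and of the output members of $\Phi_1$. Assign each of these functions to the zone of its register.

Together, $\Phi$ and $G_0$ have $\dim W+\dim V=M$ members, and (a) and (b) hold. For $f=w+v\in W\oplus V$ we have $\Psi f=\Psi v$. Applying (4.4) with $z=\Phi_1f$ gives

$$\operatorname{dist}(f,\operatorname{span}\Phi)\le|v|+|z|\le2K|G_0f|.$$

Now apply Proposition 4.1 to $G=G_0/(\Lambda(3+[T]))$. ∎

## 5. The case of planar domains

Let $d=2$ and $X_0=X$. Let $\tilde P$ be the orthogonal projection in $X$ onto $P_XE$, which has dimension $M$. Write $X_Q=1_QX$ and $\delta_0=M^{-30}$.

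### 5.1. A hierarchical basis

We use the following case of a theorem of Israel and Mayeli [IM, Thm. 1.1]. Let $Q$ be a square of side $t$, let $mt\ge1$, and let $0<\varepsilon<\frac12$. For $\varepsilon\le\vartheta<1-\varepsilon$, the number of eigenvalues of $1_Q\Pi_m1_Q$ above $\vartheta$ is

$$\frac{(mt)^2}{4\pi}+O\Bigl(mt\log^{5/2}\frac{mt}\varepsilon+\log^5\frac{mt}\varepsilon\Bigr).\tag{5.1}$$

**Lemma 5.1.** *Let $Q$ be a dyadic square of side $t$, with $s\le t\le C$.*

*(i) If $Q$ is interior and $\delta_0^4\le\vartheta\le1-\delta_0^4$, then $1_Q\tilde P1_Q$ has $(\mu t)^2/(4\pi)+O(\mu t\ell^5)$ eigenvalues above $\vartheta$.*

*(ii) In all cases, $(1-1_Q)\tilde P1_Q$ is within $\delta_0$ of an operator of rank $O(\mu t\ell^6)$.*

*Proof.* Apply Lemma 3.2 and (5.1) with $\varepsilon=\delta_0^5$. By the min–max principle, the count in (i) holds for $1_QP1_Q$ whenever $\delta_0^4/4\le\vartheta\le1-\delta_0^4/4$. (If $\mu_-t<1$, the lower bound is trivial.)

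For $f\in E$ we have $|P_Xf|\ge|f|/2$. As $1_Q$ commutes with $P_X$, we also have

$$|1_QP_Xf|\le|1_Qf|,\qquad|(1-1_Q)P_Xf|\le|(1-1_Q)f|.$$

The first inequality shows that $1_Q\tilde P1_Q$ has no more eigenvalues above $\delta_0^4$ than $1_QP1_Q$ has above $\delta_0^4/4$. The second shows that it has at least as many above $1-\delta_0^4$ as $1_QP1_Q$ has above $1-\delta_0^4/4$. This proves (i).

The singular values of $(1-1_Q)\tilde P1_Q$ are the numbers $\sqrt{\vartheta(1-\vartheta)}$, with $\vartheta$ an eigenvalue of $1_Q\tilde P1_Q$. For interior $Q$, the commutator $\tilde P1_Q-1_Q\tilde P$ is therefore within $2\delta_0^2$ of rank $O(\mu t\ell^5)$.

For general $Q$, group its pixels into maximal interior squares. There are $O(t/t')$ of these for each side $t'\ge s$, and $O(t/s)$ pixels remain. The commutator for a single pixel has rank at most two. Adding the $O(M)$ commutators and multiplying on the right by $1_Q$ proves (ii). ∎

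After a translation, $\Omega$ lies in one dyadic square, the *root*. Fix a dyadic $h$ with $\mu h\asymp\ell^8$. The assumption on $\rho$ gives $\tau\ge\ell h$. Consider the tree of dyadic subsquares of the root that meet $\Omega$ and have side at least $h$. Its leaves have level $1$, their parents level $2$, and so on.

**Lemma 5.2.** *Each square $Q$ of the tree, of side $t$, has two mutually orthogonal subspaces $J_Q,N_Q\subset Y_Q$, where*

$$Y_Q=X_Q\ \text{ for a leaf},\qquad Y_Q=\bigoplus_{Q'\text{ child of }Q}N_{Q'}\ \text{ otherwise},$$

*with the following properties.*

*(i) $\dim N_Q\le C\mu t\ell^6$, and $N_Q=\{0\}$ at the root.*

*(ii) $\dim J_Q=(1+o(1))(\mu h)^2/(4\pi)$ for interior leaves.*

*(iii) The orthogonal sum $E'=\bigoplus_QJ_Q$ has dimension $M$ and satisfies (4.1).*

*Proof.* Put $\delta_j=10^j\delta_0$. There are at most $\log_2\mu$ levels, so $\delta_j\le M^{-28}$ throughout. Let $I_Q$ be the sum of the spaces $J$ over $Q$ and its descendants, and let $O_Q=X_Q\ominus(I_Q\oplus N_Q)$. We construct the spaces by induction on the level $j$, so that

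$$\|(1-\tilde P)P_{I_Q}\|\le\delta_j,\qquad\|\tilde PP_{O_Q}\|\le\delta_j.\tag{5.2}$$

Write $X_Q=I'\oplus Y\oplus O'$, where $Y=Y_Q$ and $I',O'$ are the sums of the spaces $I,O$ of the children. For a leaf, $I'=O'=\{0\}$. The spaces $I',O'$ satisfy (5.2) with the bound $2\delta_{j-1}$. Hence, by Lemma 5.1(ii), the operator

$$(1-P_Y)\tilde PP_Y=(1-1_Q)\tilde PP_Y-P_{I'}(1-\tilde P)P_Y+P_{O'}\tilde PP_Y$$

is within $5\delta_{j-1}$ of rank $O(\mu t\ell^6)$. At the root its norm is at most $4\delta_{j-1}$.

Its squared singular values are the numbers $\vartheta(1-\vartheta)$, with $\vartheta$ an eigenvalue of $P_Y\tilde P$ on $Y$. Let $N_Q$ be spanned by the eigenvectors with $\vartheta(1-\vartheta)>25\delta_{j-1}^2$. Let $J_Q$ be spanned by the remaining eigenvectors with $\vartheta>\frac12$. This gives (i), and Lemma 5.1(i) gives (ii).

The eigenvalues not assigned to $N_Q$ are within $50\delta_{j-1}^2$ of $0$ or $1$. Since $2+\sqrt{50}<10$, (5.2) follows. At the root it gives $\|\tilde P-P_{E'}\|\le2M^{-28}$, which proves (iii). ∎

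### 5.2. Proof of Main Theorem 2.1

Let $W$ be the sum of the spaces $J_Q$ over the leaves, and $V$ their sum over the other squares. Let $\Phi_0$ be a union of orthonormal bases of the leaf spaces $J_Q$.

The *signals* of a leaf are an orthonormal basis of $N_Q$. The signals of any other square are the members of orthonormal bases of $J_Q$ and $N_Q$. A square of side $t$ has $O(\mu t\ell^6)$ signals. The leaf signals will be the nonzero inputs.

An orthonormal family in the space $X_Q$ of a leaf has $O((\mu h)^2)$ members. Each has $L^1$ norm at most $h$, and their squares add up to at most $C\mu^2$ at every point. We may therefore take $\Lambda=C\mu h\asymp\ell^8$.

Attach each leaf to the site containing it, or otherwise to a nearest site. The zone of a site is the union of the pixels in the attached leaves. It has diameter $O(\tau)$, and only $O(\tau/h)$ of its leaves fail to be interior. By Lemma 5.2(ii) and Weyl's law, it supports $(1+o(1))M|Z|/|\Omega|$ members of $\Phi_0$.

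*Step 1: hosts and lanes.* Lipschitz domains satisfy the corkscrew and Harnack chain conditions [JK]. So there is a dyadic constant $\eta>0$ with the following property. Each square $Q$ of the tree, of side $t$, has a point $x_Q\in\Omega$ within $Ct$ of $Q$ and at distance at least $20\eta t$ from $\partial\Omega$. If $Q^*$ is the parent of $Q$, then $x_Q$ is joined to $x_{Q^*}$ by a curve of length $O(t)$ which keeps that distance from $\partial\Omega$.

If $\eta t<\tau$, let the *host* $\hat Q$ be any site within $C\tau$ of $Q$, and put $n_Q=1$. If $\eta t\ge\tau$, let $\hat Q$ be the dyadic square of side $\eta t$ containing $x_Q$. This is an $n_Q\times n_Q$ array of sites, with $n_Q=\eta t/\tau$.

In the second case, for $Q$ other than the root, take the dyadic squares of side $\eta t$ that meet the open $4\eta t$-neighbourhood of the curve. These $O(1)$ squares consist of sites, are connected through their edges, and cover $\hat Q$ and $\hat Q^*$. For $1\le i\le n_Q$, *lane $i$* is the union of their $i$th rows and $i$th columns. A lane is connected and has $O(n_Q)$ sites. Each site belongs to at most two lanes of $Q$.

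*Step 2: the network.* Distribute the labels $1,\dots,n_Q$ evenly among the signals of $Q$. At most

$$C\mu\min\{t,\tau\}\ell^6\tag{5.3}$$

of them share a label. A signal $u$ with label $i$ follows a path with up to three parts:

1. It climbs column $i$ of $\hat Q$.
2. If $u\in N_Q$ and $\eta t\ge\tau$, it takes a simple path in lane $i$ to the left end of row $i$ of $\hat Q^*$.
3. If $u\in N_Q$, it runs along row $i$ of $\hat Q^*$.

We put one register at each step of each path. Consecutive registers are at distance $O(\tau)$, and each path has at most $D=C/\tau$ steps.

The residual at a register is its value, minus the value of its predecessor if there is one, minus a source term. Source terms occur only in part 1. For a leaf signal $u$, part 1 has a single register, with source $(v,u)$. For any other signal $u$, with label $i$, the source at the $k$th register is

$$\sum_{u'}(u,u')\,z_{u',i}.$$

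The sum is over the signals $u'$ with label $k$ in the spaces $N_{Q'}$ of the children of $Q$. The number $z_{u',i}$ is the value of the $i$th register in part 3 of the path of $u'$, which lies at the same site. The outputs are the last registers of the signals in $V$.

This defines a local network. Apart from the predecessor entries, each row and column of $T$ has Euclidean norm at most one, and has $O(\mu\tau\ell^6)$ nonzero entries by (5.3). Hence

$$[T]\le C(\mu\tau)^{1/2}\ell^3.\tag{5.4}$$

A given site is visited by the paths of $O((1+\tau/t)^2)$ squares of side $t$. By (5.3), the number of registers there is at most

$$C\sum_t\Bigl(1+\frac\tau t\Bigr)^2\mu\min\{t,\tau\}\ell^6\le C\Bigl(\frac{\mu\tau^2\ell^6}h+\mu\tau\ell^7\Bigr)=o(M\tau^2).$$

*Step 3: stability.* Let $v\in V$, let $z$ be arbitrary, and let $e$ be the vector of residuals. Consider two vectors indexed by the signals $u$ of level $j$. The vector $x_j$ has entries $(v,u)$, and $y_j$ lists the values at the ends of part 1. We have $|x_j|\le|v|$ and $x_{j+1}=A_jx_j$, where $A_j=((u,u'))$ is a contraction.

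Let $w_k$ list the values of the $k$th registers in part 1, at level $j+1$. Summing the residuals along the paths gives

$$w_k=A_j\pi_{\le k}\bigl(y_j+e^{(2)}\bigr)+\sum_i\pi_{\ge i}A_j\pi_{\le k}e^{(3)}_i+\sum_{i\le k}e^{(1)}_i.$$

Here $\pi_{\le k}$ and $\pi_{\ge i}$ keep the signals with the indicated labels. The vector $e^{(2)}$ lists the sums of the residuals along part 2 at level $j$. The vectors $e_i^{(3)}$ and $e_i^{(1)}$ list the $i$th residuals in part 3 at level $j$ and in part 1 at level $j+1$. Missing parts contribute zero. By Cauchy–Schwarz,

$$|w_k-A_j\pi_{\le k}y_j|\le3D^{1/2}|e|.\tag{5.5}$$

For the last $k$ we have $w_k=y_{j+1}$, and $\pi_{\le k}$ is the identity. Since $|y_1-x_1|\le|e|$, it follows that $|y_j-x_j|\le C\ell D^{1/2}|e|$ at every level. The signals in $V$ form an orthonormal basis of $V$, so

$$|v|\le|z_{\rm out}|+C\ell^{3/2}D^{1/2}|e|.$$

For a fixed level and a fixed step along the paths, the vector of register values has norm at most $C(|v|+\ell D^{1/2}|e|)$. This follows from (5.5) in part 1, and by summing residuals in parts 2 and 3. Thus

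$$|z|\le C(\ell D)^{1/2}\bigl(|v|+\ell D^{1/2}|e|\bigr),$$

and the network is $K$-stable with $K=C\ell^2/\tau$.

Corollary 4.2 and (5.4) now give a placement with diameters at most $\rho$ and norm at most $C\ell^{141}(\mu/\tau)^{1/2}$. As $\mu\asymp M^{1/2}$ and $\tau\asymp\rho$, the theorem follows. ∎

## 6. The cases of higher dimensions and of boxes

Here $X_0=L^2$, and the networks are *layered*. Their residuals are $z_0-\Psi v$ and $z_k-T_kz_{k-1}$ for $1\le k\le D$, where the $T_k$ are contractions. The output is $z_D$. Since

$$|z_k-T_k\cdots T_1\Psi v|\le(D+1)^{1/2}|e|,$$

we have, for $0<\sigma\le1$ and $[\Psi]\le\Lambda$,

$$|T_D\cdots T_1\Psi v|\ge\sigma|v|\ \text{ on }V\quad\Longrightarrow\quad\text{the network is }(CD\Lambda/\sigma)\text{-stable}.\tag{6.1}$$

We also use the fast Fourier transform. The unitary Fourier matrix of a product of cyclic groups, of total order $2^k$, is a product of $O(k)$ unitary matrices with at most two nonzero entries in each row and column. We identify $\mathbb C$ with $\mathbb R^2$.

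### 6.1. Measuring an arbitrary subspace

**Lemma 6.1.** *Let $n\ge2$ be a power of two, and let $Y\subset\mathbb R^n$ have dimension $m$. There are $O(\log n)$ contractions $T_k$, with at most $2n$ rows and $[T_k]\le C\sqrt{\log n}$, whose product $\Theta:\mathbb R^n\to\mathbb R^m$ satisfies $|\Theta x|\ge cn^{-1/3}|x|$ on $Y$.*

*Proof.* We use the restricted invertibility theorem in the form of [SS, Thm. 2]. It says that if $v_1,\dots,v_n\in\mathbb R^m$ satisfy $\sum v_iv_i^\top=I$ and $0<\varepsilon<1$, then some $\lfloor\varepsilon^2m\rfloor$ of them have Gram matrix at least $(1-\varepsilon)^2m/n$.

We may assume $m\ge1$. Put $k=\min\{m,\lceil n^{2/3}\rceil\}$. If $k<m$, apply the theorem to the projections onto $Y$ of the coordinate vectors, with $\varepsilon^2=1-k/m$. We obtain a selection $S$ of $m-k$ coordinates whose kernel $Y_0$ in $Y$ has dimension $k$, and

$$|Sx|\ge\frac k{2n}|x|\qquad\text{on }Y\ominus Y_0.$$

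If $k=m$, select no coordinates and put $Y_0=Y$. Let the rows of $\Gamma$ be an orthonormal basis of $Y_0$. Then

$$\Theta x=2^{-1/2}\bigl(Sx,\ k^{-1/2}\Gamma x\bigr)$$

has the required lower bound.

After the map $x\mapsto2^{-1/2}(x,x)$, the two components can be computed in parallel. So it remains to factorise $k^{-1/2}\Gamma$. Let $\mathsf H$ be the orthogonal Walsh–Hadamard matrix, and let $\mathsf H_k$ consist of its first $k$ rows. By Hoeffding's inequality, there is a diagonal sign matrix $\mathsf D$ such that all entries of $\Gamma\mathsf D\mathsf H$ are $O(\sqrt{(\log n)/n})$. Now

$$k^{-1/2}\Gamma=\mathsf H_k\,\bigl(k^{-1/2}\mathsf H_k^\top\Gamma\mathsf D\mathsf H\bigr)\,\mathsf H\mathsf D.$$

The middle factor is a contraction. Its rows and columns have Euclidean norm $O(\sqrt{(\log n)/n})$, hence absolute sums $O(\sqrt{\log n})$. The outer factors are handled by the fast transform. ∎

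### 6.2. Proof of Main Theorem 2.2

Choose a dyadic $h$ with $\mu h\asymp\ell^4\tau^{-2d}$. We take $\theta$ so small that each of the finitely many powers $(\ell/\tau)^C$ below is at most $\mu^{1/10}$.

Take the interior dyadic cubes that are maximal among those of side at most $\tau$, and retain those of side at least $4h$. Their sides $t$ satisfy $\sum t^{d-1}\le C\ell/\tau$. The sites are among them. Attach each other retained cube to a nearest site, and let the zone of a site be its union with the attached cubes.

*Step 1: local sines.* We use the Coifman–Meyer basis in the form given in [IM, Sect. 3]. Partition an interval of length $t$ into subintervals of lengths $t/4,t/8,\dots$, going from its centre towards each end. There is an orthonormal basis of $L^2$ of the interval which contains, for each subinterval $(x_0,x_0+l)$, the functions

$$\sqrt{2/l}\;w(x)\sin\bigl(\xi(x-x_0)\bigr),\qquad\xi=\pi(k+\tfrac12)/l,\quad k=0,1,\dots,$$

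and no others. The cutoff $w$ depends only on the subinterval, takes values in $[0,1]$, and is supported in that subinterval and its two neighbours. The Fourier transform of such a function at $\zeta$ is bounded by

$$Cl^{1/2}\sum_\pm\exp\bigl(-c\,|l(\zeta\pm\xi)|^{2/3}\bigr).\tag{6.2}$$

Tensor products give an orthonormal basis $g_{R,k}$ in each retained cube. Here $R$ is a box with sides $l_1,\dots,l_d$, and $k\in\mathbb N^d$ determines a frequency vector $\xi$. Call $R$ *thick* if $l_R=\min l_i\ge h$. From now on only thick boxes are used. They fill a fraction $1-O(h\ell/\tau)=1-o(1)$ of each zone, and $\sum_R|R|/l_R\le C\ell^2/\tau$.

A function orthogonal to all these $g_{R,k}$ is supported within $Ch$ of $\partial\Omega$ or of the faces of the retained cubes. Cover this set by a union $\Sigma$ of dyadic cubes of side $s$, with $|\Sigma|\le Ch\ell/\tau$.

Call $g_{R,k}$ *inner* if $|\xi|\le\mu-3\ell^2/l_R$, *outer* if $|\xi|\ge\mu+3\ell^2/l_R$, and *borderline* otherwise. Let $\mu_\pm$ be as in Lemma 3.2, for the cube containing $R$. By (6.2), the quantities $|(1-\Pi_{\mu_-})g_{R,k}|^2$ for inner functions, and $|\Pi_{\mu_+}g_{R,k}|^2$ for outer functions, are at most

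$$C\exp\Bigl(-c\bigl(l_R\bigl||\xi|-\mu\bigr|\bigr)^{2/3}\Bigr).$$

Their sum is negligible. There are at most $M$ cubes, so Lemma 3.2 shows that $1-P$ has negligible norm on the span $I$ of the inner functions. Likewise, $P$ has negligible norm on the span of the outer functions.

Put $V'=E\cap I^\perp$ and $E'=I\oplus V'$. Since $P$ is injective on $I$ and $E=PI\oplus V'$, the space $E'$ has dimension $M$ and satisfies (4.1).

Let $\mathcal Bv$ list the scalar products of $v$ with the borderline functions and with the normalised indicators $\bar1_q$ of the pixels in $\Sigma$. A box $R$ has $O(|R|\mu^{d-1}\ell^2/l_R)$ borderline functions. After padding with zeros, the length $n$ of $\mathcal Bv$ is a power of two with

$$n\le(\ell/\tau)^C\mu^{d-1}.\tag{6.3}$$

Clearly $\|\mathcal B\|\le2$. Let $v\in V'$. Outside $\Sigma$, it agrees with its borderline component, up to a negligible multiple of $|v|$ in $L^2$. Lemma 3.1 gives $|1_\Sigma v|\le|1_\Sigma P_Xv|+|v|/4$. Therefore

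$$|v|\le2|\mathcal Bv|\qquad(v\in V').\tag{6.4}$$

*Step 2: localised bases.* For each $R$, divide $\mathbb N^d$ into blocks with sides $m_i=l_i/h$. The frequencies of a block lie in a cube of side $\pi/h$. A block is *full* if all its functions are inner. It is *mixed* if it is not full and contains a function that is not outer.

The frequencies in mixed blocks are within $C\ell^2/h$ of the sphere $|\xi|=\mu$. So the mixed blocks contain $O(M\ell^2/(\mu h))$ functions in all. By counting lattice points, the full blocks of $R$ contain $(1+o(1))M|R|/|\Omega|$ functions.

For a full or mixed block $\beta$, and $0\le j_i<m_i$, put

$$\varphi_{\beta,j}=(\#\beta)^{-1/2}\sum_{k\in\beta}\exp\Bigl(2\pi\mathrm i\sum_i\frac{j_ik_i}{m_i}\Bigr)g_{R,k}.$$

Let $x^0$ be the lower corner of $R$. Summing geometric series gives

$$|\varphi_{\beta,j}(x)|\le Ch^{-d/2}\prod_{i=1}^d\sum_\pm\Bigl(1+m_i\operatorname{dist}\Bigl(\frac{j_i}{m_i}\pm\frac{x_i-x^0_i}{2l_i},\mathbb Z\Bigr)\Bigr)^{-1}.\tag{6.5}$$

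Hence $|\varphi_{\beta,j}|_{L^1}\le Ch^{d/2}\ell^d$ and $\sum_j|\varphi_{\beta,j}(x)|\le Ch^{-d/2}\ell^d$. Each $R$ has $O((\mu h)^d)$ such blocks, and the cutoffs have bounded overlap. The whole family thus has size at most $C(\mu h)^{d/2}\ell^d$.

Let $W$ be spanned by the full blocks. The functions $\operatorname{Re}\varphi_{\beta,j}+\operatorname{Im}\varphi_{\beta,j}$, for $\beta$ full, form an orthonormal basis $\Phi_0$ of $W$, because the discrete Hartley matrix is orthogonal. Each zone supports $(1+o(1))M|Z|/|\Omega|$ of them. We have $E'=W\oplus V$ with $V=I'\oplus V'$, where $I'$ is spanned by the inner functions in mixed blocks.

As inputs we take the real and imaginary parts of $\varphi_{\beta,j}$ for $\beta$ mixed, and the functions $(1-P_W)\bar1_q$ for the pixels $q\subset\Sigma$. By (3.2), we may take $\Lambda=(\ell/\tau)^C$.

*Step 3: the network.* Place the first register of each input at a site near its support. Since $\Omega$ is connected, $O(\tau^{-d})$ identity layers, with steps of length $O(\tau)$, carry all these values to one fixed site. All further registers are placed there, so the network is local.

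Next, $O(\ell)$ layers of the inverse fast Fourier transform recover the coefficients $(v,g_{R,k})$ in the mixed blocks. For $v=v_1+v_2\in I'\oplus V'$, we now have the coefficients of $v_1$ and the vector $\mathcal Bv$. Keep the former. To the latter apply the map $\Theta$ of Lemma 6.1, for the subspace $\mathcal BV'$. This leaves exactly $\dim V$ outputs, and by (6.4),

$$|v_2|\le Cn^{1/3}|\Theta\mathcal Bv_2|\le Cn^{1/3}\bigl(|\Theta\mathcal Bv|+2|v_1|\bigr).$$

So (6.1) applies with $\sigma=cn^{-1/3}$ and $D=O(\tau^{-d}+\ell)$, and we have $[T]\le C\ell^{1/2}$.

Each layer has $O(M\ell^2/(\mu h))$ registers. Their total number is therefore $O(M\tau^d/\ell)=o(M\tau^d)$. Corollary 4.2 and (6.3) give a norm at most $(\ell/\tau)^C\mu^{(d-1)/3}$, as claimed. ∎

### 6.3. Proof of Main Theorem 2.3

Use the single zone $\Omega$, and take $E'=E$. Index the product eigenfunctions by $\mathbb N^d$, and divide $\mathbb N^d$ into cubic blocks whose side $m\asymp\mu\ell^{-4}$ is a power of two. A block is full if all its eigenfunctions are among the first $M$, and mixed if only some are. The frequencies in mixed blocks are within $Cm$ of the sphere $|\xi|=\mu$, so there are $O(M\ell^{-4})$ of them.

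Define $\varphi_{\beta,j}$, $W$ and $\Phi_0$ as above, with the eigenfunctions in place of the $g_{R,k}$. Estimate (6.5) holds with $R=\Omega$, $m_i=m$ and $h=1/m$. In the Neumann case, the normalisation of the constant mode adds $O(m^{-1/2})$ to each one-dimensional factor, which is absorbed in that estimate. Thus we may take $\Lambda=C\ell^{3d}$.

The space $V$ is spanned by those of the first $M$ eigenfunctions that lie in mixed blocks. As inputs take the real and imaginary parts of the mixed $\varphi_{\beta,j}$. The inverse fast Fourier transform, followed by a selection of coordinates, returns the coefficients of $v\in V$. Hence (6.1) holds with $\sigma=1$ and $D=O(\ell)$. We have $[T]\le C$, and there are $O(M\ell^{-3})$ registers. Corollary 4.2 completes the proof. ∎

## 7. A lower bound for all disjoint actuators

*Proof of Main Theorem 2.4.* The eigenvalues of the cube are integers. By Weyl's law, infinitely many eigenvalues $\mu^2$ have an eigenspace $Y$ of dimension at least $c\mu^{d-2}$. Fix a large one, and let $E_-$ be the sum of the lower eigenspaces. Put

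$$n=\lfloor\tfrac12\dim Y\rfloor,\qquad M=\dim E_-+n,\qquad\sigma=C_2\bigl(M\ell^2/n^2\bigr)^{1/4},$$

with $C_2$ large. Since $d\ge5$, we have $M^{-1/4}\le\sigma\le1$.

We shall find an $n$-dimensional $V\subset Y$ such that, for $E=E_-\oplus V$, no disjoint sets give a norm at most $1/\sigma$. Starting the basis of each such $Y$ with a basis of $V$ then proves the theorem.

*Step 1: a small net.* We use Maurey's empirical method. Let $\mathbf e(x)$ be the column of normalised product eigenfunctions spanning $E_-\oplus Y$. Then $|\mathbf e(x)|^2\le CM$, and $\mathbf e$ has Lipschitz constant $O(M)$. Given disjoint sets of positive volume, let $A$ be the matrix with rows $|\omega_j|^{-1/2}\int_{\omega_j}\mathbf e^\top$. It satisfies $\|A\|\le1$.

Choose a random point $x\in\bigcup_j\omega_j$, with density

$$p_j=k\Bigl(\frac1{|\Omega|}+\frac1{M|\omega_j|}\Bigr)\quad\text{on }\omega_j,$$

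where the normalising constant $k$ lies in $[\frac12,1]$. If $x\in\omega_j$, let $\Xi$ be the matrix whose $j$th row is $|\omega_j|^{-1/2}p_j^{-1}\mathbf e(x)^\top$ and whose other rows vanish. The weight $|\omega_j|^{-1/2}p_j^{-1}$ is at most $CM^{1/2}$, and

$$\mathbb E\,\Xi=A,\qquad\|\Xi\|\le CM,\qquad\|\mathbb E\,\Xi\Xi^\top\|\le CM,\qquad\|\mathbb E\,\Xi^\top\Xi\|\le2M.$$

By the matrix Bernstein inequality [T, Thm. 1.6], the average of $N$ independent copies differs from $A$ by more than $\sigma/4$ with probability at most $CM\exp(-cN\sigma^2/M)$. This is less than one for some $N=O(M\ell/\sigma^2)$.

Each copy is described by an index, a point and a weight. Round the last two to precision $M^{-3}$. We conclude that every such $A$ is within $\sigma/2$ of a member of a fixed set $\mathcal A$ of matrices of norm at most $2$, with

$$\#\mathcal A\le\exp(CM\ell^2/\sigma^2).\tag{7.1}$$

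*Step 2: a random subspace.* Suppose that some disjoint sets give a norm at most $1/\sigma$. By (3.1), some $A'\in\mathcal A$ satisfies $|A'f|\ge\sigma|f|/2$ on $E_-\oplus V$. In particular, $(A'E_-)^\perp\subset\mathbb R^M$ has dimension $n$.

The map $P_{(A'E_-)^\perp}A'$, restricted to $Y$, has rank at most $n$ and norm at most $2$, and it is bounded below by $\sigma/2$ on $V$. Choose an $n$-dimensional $Y_{A'}\subset Y$ containing its row space, depending only on $A'$. Then

$$|P_{Y_{A'}}v|\ge\sigma|v|/4\qquad(v\in V).\tag{7.2}$$

Let $V$ be the range of a standard Gaussian matrix $\mathsf G:\mathbb R^n\to Y$. By [DS, Thm. II.13], its least singular value is below $\sqrt{\dim Y}-\sqrt n-t$ with probability at most $e^{-t^2/2}$. So it is at least $\sqrt n/4$ with probability at least $\frac12$. On this event, (7.2) forces the square Gaussian matrix $P_{Y_{A'}}\mathsf G$ to have least singular value at least $\sigma\sqrt n/16$.

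The squared singular values of a real $n\times n$ Gaussian matrix have joint density proportional to

$$\prod_ix_i^{-1/2}e^{-x_i/2}\prod_{i<j}|x_i-x_j|.$$

The substitution $x_i\mapsto x_i+t^2$ shows that they all exceed $t^2$ with probability at most $e^{-nt^2/2}$. For fixed $A'$, the event above therefore has probability at most $\exp(-\sigma^2n^2/512)$.

By (7.1), the union over $A'$ has probability less than $\frac12$ when $C_2$ is large. Thus the required $V$ exists. Finally, $1/\sigma\ge c\mu^{(d-4)/4}\ell^{-1/2}$ and $M\asymp\mu^d$. ∎

## 8. Additional remarks

The feedback (1.2) is unchanged, and evaluating it still requires the inverse of a single $M\times M$ matrix. Our actuators, however, are not given by a closed formula, and each has a fine internal structure. The proofs do not apply to congruent solid squares or balls, and we do not know whether (1.4) is attainable with those.

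We have not optimised the powers of $\log M$, and we do not claim that the powers of $M$ are sharp. For $d=4$, Main Theorem 2.2 with $\rho=1$ misses (1.4) only by a logarithmic factor. For $d\ge9$, Main Theorem 2.4 excludes a version of the Main Result valid for every eigenbasis and all large $M$, although it does not exclude good subsequences of $M$. The dimensions $4\le d\le8$ remain open.
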